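# Three Items and One Price Change: Learning Attributes in Very Large Demand Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lanier, Large and Quah (2022) ask whether the attributes of goods that matter to people can be inferred from what people buy. We show that they can, without a functional form, provided that the goods fill a connected, full-dimensional region of attribute–price space and that purchase probabilities are smooth and respond to every attribute. Utility is an unknown, consumer-specific function of a basket's total attributes and cost, plus an i.i.d. shock. Baskets of two and three items, one per consumer, are observed before and after a change in the price of a single good. A polynomial-time estimator recovers the number of attributes, and the attributes of all $L$ goods up to a common affine map. With $N$ baskets of each size in each market, its largest error is of order $\sqrt{L\log L/N}$, for $N$ between a multiple of $L\log L$ and a power of $L$ set by the smoothness. This rate is optimal even when utility is known. Neither the third item nor the price change can be dropped. With Gumbel shocks, bounded baskets, smooth individual purchase probabilities and two baskets per consumer, we also estimate all $L^2$ own- and cross-price effects.

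**JEL classification:** C14, C35, D12

**Keywords:** demand estimation, latent attributes, bundles, nonparametric identification, minimax rates

## 1 Introduction

A supermarket sells thousands of goods, so its demand system has millions of price effects. Gorman (1980) and Lancaster (1966) proposed a way to organize them: people care about a few attributes, and a bundle supplies the sum of the attributes of its contents. Lanier, Large and Quah (2022), henceforth LLQ, make this operational when the attributes are unobserved. They end with the question that motivates their work, which is whether any attribute that matters to people can be inferred from consumption data.

Their theory leaves this open. It takes utility to be quadratic and shocks to be Gumbel. It also holds the number of goods fixed, follows each consumer indefinitely, and needs prices to vary over an open set with one dimension per good. If utility is not quadratic, the fitted vectors could be artifacts of the specification.

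We answer the question for continuously varying attributes. When goods are numerous, the fact that attributes *add up* is enough to reveal them. Ignorance of preferences does not even affect the rate of convergence.

### 1.1 The model and results

Good $\ell\le L$ has price $p_\ell$ and unobserved attributes $\alpha_\ell\in\mathbb R^K$, which form the columns of a matrix $A$. A bundle $q\in\mathbb N_0^L$ contains $|q|=\sum_\ell q_\ell$ items. A consumer of type $\eta$ maximizes

$$u(Aq,\,p'q,\,|q|;\eta)+\varepsilon_q, \tag{1}$$

where the shocks are i.i.d. The analyst does not know $K$, $A$, $u$, the distribution of types or the distribution of shocks.

To see why anything can be learned, consider a café. Suppose a latte and a plain bun supply the same caffeine, dairy and sugar as a black coffee and a cream bun, and cost the same. Then any third item is bought as often with the first pair as with the second. If every attribute matters, the converse holds too. Each such coincidence is therefore observable, and it gives a linear equation

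$$\varphi_i+\varphi_j=\varphi_k+\varphi_\ell$$

that every attribute must satisfy. With many goods, approximate equations of this kind leave essentially no solutions other than combinations of the attributes, the price and a constant. Now change one price. The attributes solve the equations both before and after the change, but neither price list does.

We assume that the goods fill a connected region of attribute–price space, and that purchase probabilities are smooth and respond to every direction in that space. We prove the following.

- **Attributes.** From $N$ two-item and $N$ three-item baskets at each of two price vectors, we recover $K$ and every $\alpha_\ell$, up to a common affine map, with error $O(\sqrt{L\log L/N})$. The price vectors may differ in just one entry. The sample size may range from a multiple of $L\log L$ to a power of $L$ (Theorem 1).
- **Sharpness.** The rate is optimal even under a known LLQ utility (Theorem 2). Baskets of at most two items do not suffice, and neither does a single price vector (Section 2.3).
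- **Price effects.** Suppose also that shocks are Gumbel, baskets are bounded and individual purchase probabilities are smooth and of comparable size. With common tastes we recover demand at new prices that keep the goods in the same region. With heterogeneous tastes we recover all own- and cross-price effects from two baskets per consumer (Theorem 3).

### 1.2 The estimation technique

When $N$ is near $L\log L$, almost no pair of goods is ever seen together, so the coincidences just described cannot be checked directly. Moreover, fitting $u$ and $A$ jointly is a nonconvex problem.

We first give each good a *profile*, which records the broad groups of goods it is bought with. By pooling similar goods we then give each pair a profile. The profile of a pair is a smooth, invertible and unknown distortion of its total attributes and cost. Finally we look for all vectors $\varphi$ such that $\varphi_i+\varphi_j$ is nearly a smooth function of the profile of $(i,j)$. This is a system of linear inequalities, and we prove that its solutions are the attributes up to sampling error. The utility function is never fitted.

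### 1.3 Related approaches

Parametric demand models with latent attributes include Elrod and Keane (1995), Ruiz et al. (2020) and LLQ. Blow et al. (2008) give revealed preference tests of characteristics models. Magnolfi et al. (2022) and Christensen and Compiani (2026) draw on surveys or unstructured data to measure attributes. Berry and Haile (2024) identify demand nonparametrically from micro data and instruments for prices. Their model and ours are not nested: we use additivity across many goods in place of variation in each price.

The closest identification result we know is Gao (2020), which recovers additive *scalar* effects in a large network under an unknown monotone link. It is in the tradition of additive conjoint measurement (Luce and Tukey, 1964). Our attributes are vectors, the link has no monotonicity, and pairwise data no longer suffice. Lyu et al. (2021) estimate latent vectors from higher-order interactions, using a multilinear index and a known link. The idea of equating sets of items that occur in the same contexts appears as "paraphrase" in work on word embeddings (Gittens et al., 2017; Allen and Hospedales, 2019).

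Several of our tools are standard. Grouping by spectral truncation and $k$-means follows Lei and Rinaldo (2015). Our pooling weights combine local polynomial reproduction (Wendland, 2005) with minimization of worst-case bias (Donoho, 1994). The stability of additive functional equations goes back to Hyers (1941).

### 1.4 Remainder of the paper

Section 2 gives the model, the assumptions and the limits of identification. Section 3 gives the estimator and its rate. Section 4 treats price effects and Section 5 concludes. Proofs are in the Appendix.

## 2 A Random Utility Model

### 2.1 The Model Defined

Consumers maximize (1) over bundles with $|q|\le\bar n$, where $3\le\bar n\le\infty$. The shocks are independent of $\eta$ and have a distribution function $F$ with positive density. We assume that a best bundle $\mathbf c$ exists almost surely.

There are two markets, $t=1,2$, with observed prices $p^t$. Goods have the same attributes in both. The distribution of types may differ freely between the markets, so prices may respond to tastes. We omit $t$ when discussing one market.

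Put $d=K+1$ and $x_\ell=(\alpha_\ell,p_\ell)\in\mathbb R^d$, and write $Xq=\sum_\ell q_\ell x_\ell$. Integrating over the realized utility $w$ of bundle $q$ gives

$$P(\mathbf c=q)=\mathbb E\int \frac{F'}{F}\big(w-u(Xq,|q|;\eta)\big)\,H_\eta(w)\,dw, \tag{2}$$

where $H_\eta(w)=\prod_{\tilde q}F\big(w-u(X\tilde q,|\tilde q|;\eta)\big)$ does not depend on $q$. Hence there are functions $g_n$, specific to the market, such that

$$P\big(\mathbf c=q\;\big|\;|\mathbf c|=n\big)=L^{-n}g_n(Xq)\qquad\text{when }|q|=n. \tag{3}$$

There are between $L^n/n!$ and $L^n$ bundles of size $n$, so $g_n$ is of order one on average.

### 2.2 Assumptions

Fix an integer $s\ge2$ and a constant $B\ge1$. For a function $h$ on a Euclidean space, let $\|h\|_{(s)}$ be the least common bound on the absolute values and Lipschitz constants of its partial derivatives of orders $0,\dots,s-1$. Plain $\|\cdot\|$ denotes the Euclidean or operator norm.

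**Assumption 1.** In each market the points $x_\ell$ lie in a connected set $\Omega\subseteq\{\|x\|\le B\}$ that is a union of closed balls of radius $1/B$. Every ball in $\Omega$ of radius $\rho\ge B(\log L/L)^{1/d}$ contains at least $L\rho^d/B$ goods.

Let $\Omega_n$ denote the set of sums of $n$ points of $\Omega$.

**Assumption 2.** In each market and for $n=2,3$, equation (3) holds with a function satisfying $\|g_n\|_{(s)}\le B$ and

$$\sup_{y\in\Omega}|g_n(z+y)-g_n(z'+y)|\ge\|z-z'\|/B\qquad\text{for all }z,z'\in\Omega_{n-1}. \tag{4}$$

**Assumption 3.** For every affine function $h$, $\max_\ell|p^2_\ell-h(\alpha_\ell,p^1_\ell)|\ge1/B$.

For suitable $B$, Assumption 1 holds with probability tending to one when goods are drawn independently from a density bounded below on such an $\Omega$. It allows prices to be correlated with unobserved attributes. Assumption 3 holds when a single price changes by an amount bounded away from zero (see Section A.1).

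Condition (4) says that different totals can be told apart by adding some further good. The next result derives it from preferences.

**Proposition 1.** *Suppose Assumption 1 holds and, for $n=2,3$:*

1. *Types lie in a compact metric space, and $u(\cdot,n;\eta)$ extends holomorphically to a fixed neighborhood of $\mathbb R^d$ in $\mathbb C^d$, continuously in $(z,\eta)$.*
2. *For every $v\ne0$ in $\mathbb R^d$ there are $z\in\mathbb R^d$ and an integer $k$ such that $u(z+kv,n;\eta)<u(z,n;\eta)$ for all $\eta$.*
3. *$F'/F=e^{-\lambda}$, where $\inf_{\mathbb R}\lambda'>0$ and $\lambda$ extends holomorphically, with bounded derivative, to a strip around the real axis.*

*Then for every $s$, Assumption 2 holds with a larger $B$ that does not depend on $L$, the goods or the distribution of types.*

Gumbel shocks have $\lambda(w)=w$. With one type, condition 2 says exactly that no nonzero translation leaves utility unchanged. With many types, it holds if all agree that a large enough dose of any mix of attributes and nonnegative spending is worse than none.

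For example, take LLQ's utility $b'a-\|a\|^2-d_1m-d_2m^2-2d_3a_1m$ of attributes $a$ and spending $m$. If $2d_3^2\le d_2$, it is at most $b'a-\|a\|^2/2-d_1m$. The proposition therefore covers any distribution of coefficients on a compact set where $d_1>0$ and $2d_3^2\le d_2$, including the quasilinear case.

### 2.3 Identification

An invertible affine transformation of the attributes can be absorbed into $u$. So attributes can be learned at most up to such a transformation.

One price vector is not enough. For $\gamma\in\mathbb R^K$, replace $\alpha_\ell$ by $\alpha_\ell+\gamma p_\ell$ and $u(a,m,n;\eta)$ by $u(a-\gamma m,m,n;\eta)$. Behavior at $p$ is unchanged, but under Assumption 1 the new attributes are not an affine image of the old when $\gamma\neq0$.

Pairs are not enough either, however much prices vary.

**Proposition 2.** *Let $K=2$. There are $B$ and $c>0$ and, for every large $L$, two economies satisfying Assumptions 1–3 with the following property. At every price vector they have the same distribution of baskets conditional on $|\mathbf c|\le2$. Yet their attributes $\alpha$ and $\beta$ satisfy $\max_\ell\|\beta_\ell-T\alpha_\ell-\tau\|\ge c$ for every matrix $T$ and vector $\tau$.*

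## 3 Estimation

In each market we observe $N$ two-item baskets and $N$ three-item baskets, all drawn independently according to (3). No consumer need appear twice. Take $N$ even, and put

$$\delta=\sqrt{L\log L/N}.$$

Let $e_\ell$ be the bundle containing one unit of good $\ell$.

### 3.1 Smooth Arrays and Synthetic Goods

**Definition 1.** Let $(z_a)$ be finitely many points of a Euclidean space. An array of numbers $(y_a)$ is *smooth in* $(z_a)$ if there are polynomials $P_a$ of degree less than $s$ such that, for all $a,b$ and all multi-indices with $|\beta|<s$,

$$P_a(z_a)=y_a,\qquad|\partial^\beta P_a(z_a)|\le1,\qquad|\partial^\beta(P_a-P_b)(z_a)|\le\|z_a-z_b\|^{s-|\beta|}.$$

These constraints are linear in $y$ and the coefficients of the polynomials.

**Definition 2.** Given points $\hat z_1,\dots,\hat z_L$, a target $\hat z_0$ and $\theta\in(0,1/2]$, the *synthetic weights* $\omega\in\mathbb R^L$ minimize

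$$\max\Big\{\Big|\sum_{\ell=1}^L\omega_\ell y_\ell-y_0\Big|:\ y\text{ is smooth in }(\hat z_0,\dots,\hat z_L)\Big\}$$

subject to

$$\|\omega\|_1\le C_1,\qquad\|\omega\|_\infty\le C_1L^{\theta-1}. \tag{5}$$

The weights imitate the target using many goods, each with small weight. Dualizing the inner maximum makes this a linear program.

### 3.2 The Estimator

The estimator uses two sufficiently large constants, $J$ and $C_1$. They can be chosen from $s$, $B$ and an upper bound on $K$. Steps 1–3 are run in each market.

**Step 1: groups.** Let $\hat R_{ij}$ be $L^2$ times the frequency of $e_i+e_j$ in the first half of the two-item baskets. Let $\tilde R$ be a best approximation to $\hat R$ of rank at most $J$ in Frobenius norm. Divide the goods into $J$ groups by applying a constant-factor $k$-means algorithm (Kanungo et al., 2004) to the rows of $\tilde R$.

**Step 2: profiles of goods.** Define $\hat z_i\in\mathbb R^J$, with one entry for each group $G$, by

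$$\hat z_i(G)=L\sum_{k\in G}\big(\text{frequency of }e_i+e_k\text{ in the second half of the two-item baskets}\big).$$

**Step 3: profiles of pairs.** Let $\omega^i$ be the synthetic weights for target $\hat z_i$ with $\theta=1/2$. Define $\hat w_{ij}\in\mathbb R^J$ by

$$\hat w_{ij}(G)=L^2\sum_{a,b}\omega^i_a\omega^j_b\sum_{k\in G}\big(\text{frequency of }e_a+e_b+e_k\text{ in the three-item baskets}\big).$$

**Step 4: attributes.** Let $\mathcal C$ be the set of $\varphi\in\mathbb R^L$ such that, in each market, some array $y$ that is smooth in $(\hat w_{ij})$ satisfies

$$|\varphi_i+\varphi_j-y_{ij}|\le\delta\qquad\text{for all }i,j.$$

Set $\ell_0=1$. For $k=1,2,\dots$, maximize $\|\varphi\|_\infty$ over the $\varphi\in\mathcal C$ that vanish at $\ell_0,\dots,\ell_{k-1}$. Stop if the maximum is at most $\sqrt\delta$. Otherwise record a maximizer $\varphi^k$ and a good $\ell_k$ with $|\varphi^k_{\ell_k}|=\|\varphi^k\|_\infty$. Report the number $\hat K$ of recorded vectors and $\hat\alpha_\ell=(\varphi^1_\ell,\dots,\varphi^{\hat K}_\ell)$.

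Apart from arithmetic, the procedure consists of an eigendecomposition and a clustering in each market, and polynomially many linear programs of polynomial size.

### 3.3 Optimal Estimation

**Theorem 1.** *There is a constant $C$, depending only on $s$, $B$ and the upper bound on $K$, with the following property. Suppose Assumptions 1–3 hold, $L\ge C$, and*

$$CL\log L\le N\le L^{1+s/d}.$$

*Then with probability at least $1-1/L$ we have $\hat K=K$ and*

$$\max_{\ell\le L}\|\alpha_\ell-T\hat\alpha_\ell-\tau\|\le C\sqrt{\frac{L\log L}{N}}$$

*for some matrix $T$ and vector $\tau$ with $\|T\|,\|T^{-1}\|,\|\tau\|\le C$.*

The exponent in this rate does not depend on $K$. The upper limit on $N$ ensures that the error from interpolating between finitely many goods is no larger than the sampling error. Surplus baskets can be discarded. Under Proposition 1 every $s$ is admissible, so any polynomial sample size is covered.

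**Theorem 2.** *Fix $K\ge1$ and $s\ge2$. There are $B$ and $c>0$ such that the following holds for large $L$ and all $N\ge L\log L$. For every estimator with values $\hat\alpha_\ell\in\mathbb R^K$, there is an economy satisfying Assumptions 1–3 in which*

$$\inf_{T,\tau}\max_\ell\|\alpha_\ell-T\hat\alpha_\ell-\tau\|\ge c\sqrt{\frac{L\log L}{N}}$$

*with probability at least $1/2$. This is so even if utility is known to be $-\|Aq\|^2-p'q$ with standard Gumbel shocks.*

## 4 Price Effects

Once attributes are known, a good offered at a new price can be imitated by goods already on the shelf. This lets us estimate the effects of price changes that never occurred.

In this section shocks are standard Gumbel and $\bar n$ is finite. We work in market 1 and hold its distribution of types fixed. Let $f(q|p)$ be the probability of buying $q$ at prices $p$, and put

$$g_n(z;\eta)=\frac{L^n\exp u(z,n;\eta)}{\sum_q\exp u(Xq,|q|;\eta)}.$$

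**Assumption 4.** For every $\eta$ and $0\le n\le\bar n$, within distance one of $\Omega_n$ the function $g_n(\cdot;\eta)$ is at least $1/B$ and has continuous derivatives of orders $0,\dots,s$ bounded by $B$.

This holds if $u=v-n\log L$, where $v$ and its derivatives are uniformly bounded on these sets. The term $n\log L$ is a cost per item that keeps baskets of every size common as the range of goods grows. It affects (3) only by reweighting types, so Proposition 1 can be applied to $v$.

Fix new prices $p^*$ with $(\alpha_\ell,p^*_\ell)\in\Omega$ for all $\ell$. Let $\Delta_{j\ell}$ be the change in expected demand for good $j$ when the price of good $\ell$ alone moves to $p^*_\ell$. Each good has demand of order $1/L$. Own effects are then $O(1/L)$ and cross effects are $O(1/L^2)$, and we measure errors on those scales.

**Theorem 3.** *Suppose the conditions of Theorem 1 and of this section hold, including Assumption 4, and that $N\le L^{1+s/(\bar nd)}$. Let $C$ depend also on $\bar n$. Suppose $N$ further consumers are sampled from market 1. There are estimators for which each of the following holds with probability at least $1-2/L$.*

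1. *If all consumers have the same type and one basket is observed for each, then*
$$\max_q\left|\frac{\hat f(q|p^*)}{f(q|p^*)}-1\right|\le C\delta.$$
2. *If types have any distribution and two baskets with independent shocks are observed for each consumer, then*
$$\max_\ell L\,|\hat\Delta_{\ell\ell}-\Delta_{\ell\ell}|+\max_{j\ne\ell}L^2\,|\hat\Delta_{j\ell}-\Delta_{j\ell}|\le C(\delta+1/L).$$

The second basket serves to separate complementarity from correlated tastes, a distinction emphasized by Gentzkow (2007). Theorem 1 does not need it, because both forces act through the same attributes.

## 5 Concluding remarks

Under our assumptions, latent attributes are a feature of behavior that can be measured without specifying preferences.

The results have limits. Assumption 1 excludes binary attributes and prices that are exact smooth functions of attributes. Attributes must be the same in both markets, so the price change cannot come with a change in the good's quality. Our constants grow quickly with $K$, and $L$ must be large enough to fill a region of dimension $K+1$. The theorems therefore give no numerical guarantee for LLQ's application, where $K=16$. Discrete attributes and a fast implementation are left open.

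## A Appendix: Proofs

### A.1 Conventions and standard facts

The letters $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $L$, $N$ or the particular economy. We take $L$ large and, in proving Theorems 1 and 3, $\delta$ small. Distances between arrays are in the maximum norm. A function needed only on a bounded set is multiplied by a smooth cutoff without comment.

*Whitney's extension theorem* (Stein, 1970, Chapter VI, Theorem 4). If $y$ is smooth in $(z_a)$, then $y_a=h(z_a)$ for some $h$ with $\|h\|_{(s)}\le C$, where $C$ depends only on $s$ and the dimension. Conversely, by Taylor's theorem, $(h(z_a))$ is smooth in $(z_a)$ whenever $\|h\|_{(s)}\le c$.

*Bernstein's inequality* (Tropp, 2012, Theorem 1.4). Let $Z_i$ be independent, mean-zero, symmetric $m\times m$ matrices with $\|Z_i\|\le M$ and $\|\sum_i\mathbb EZ_i^2\|\le V$. Then

$$P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2m\exp\Big(-\frac{t^2/2}{V+Mt/3}\Big).$$

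*Affine functions.* By Assumption 1, $\Omega$ contains a ball of radius $1/B$, each point of which is within $C(\log L/L)^{1/d}$ of at least three goods. Hence every affine $h(x)=\gamma_0+\gamma'x$ satisfies

$$|\gamma_0|+\|\gamma\|\le C\max_\ell|h(x_\ell)|, \tag{6}$$

even if any two goods are left out of the maximum.

In particular, suppose $p^2$ differs from $p^1$ only for good 1, and let $M=\max_\ell|p^2_\ell-h(\alpha_\ell,p^1_\ell)|$. Apply (6) to $(a,m)\mapsto m-h(a,m)$, leaving out good 1. This gives $|p^1_1-h(\alpha_1,p^1_1)|\le CM$, and so $|p^2_1-p^1_1|\le CM$. Thus one price change of fixed size yields Assumption 3.

### A.2 Proof of Proposition 1

Fix a market and $n\in\{2,3\}$. Put $\mu_w(v)=\lambda(w)-\lambda(w-v)$. Let $\mathcal M$ be the closure of $\{\mu_w:w\in\mathbb R\}$ under locally uniform convergence on the strip. It is compact by Montel's theorem. Its members have derivative at least $\inf\lambda'>0$ on the real line.

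We have $(F'/F)(w-v)=e^{-\lambda(w)}e^{\mu_w(v)}$. So by (2) we may take $g_n$ to be a constant multiple of

$$\Gamma_\nu(z)=\int\exp\mu\big(u(z,n;\eta)\big)\,d\nu(\eta,\mu)$$

for a probability measure $\nu$ on a fixed compact space. The mixing measure in (2) can be normalized in this way because the integrand is bounded below at any fixed $z$, and the left side of (2) is finite.

By compactness, each real $z$ has a complex neighborhood on which $u(\cdot,n;\eta)$ stays inside the strip for every $\eta$. There the integrand is holomorphic in $z$ and jointly continuous. Cauchy's formula shows that its derivatives are jointly continuous too. It follows that $\Gamma_\nu$ is real-analytic, and that weak convergence of $\nu$ gives locally uniform convergence of $\Gamma_\nu$ and its derivatives.

On bounded sets, $\Gamma_\nu$ is therefore bounded away from zero and has bounded derivatives of each order, uniformly in $\nu$. Since the probabilities (3) sum to one, the constant multiple lies between $c$ and $C$. A cutoff gives the bound on $\|g_n\|_{(s)}$.

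Suppose (4) holds with no uniform constant. Then there are measures $\nu_k$, bounded points $z_k\ne z_k'$, and balls $D_k$ of fixed radius with bounded centers, such that

$$\sup_{y\in D_k}\frac{|\Gamma_{\nu_k}(z_k+y)-\Gamma_{\nu_k}(z_k'+y)|}{\|z_k-z_k'\|}\to0.$$

Pass to a subsequence along which $\nu_k\to\nu$, $z_k\to z$, $z'_k\to z'$, and the balls and the directions of $z_k-z_k'$ converge. If $z\ne z'$, then $\Gamma_\nu(z+\cdot)=\Gamma_\nu(z'+\cdot)$ on a ball. If $z=z'$, a directional derivative of $\Gamma_\nu$ vanishes on a ball.

In either case analyticity gives $v\ne0$ with $\Gamma_\nu(\cdot+v)=\Gamma_\nu$ on $\mathbb R^d$. But every $\mu$ is strictly increasing, so condition 2 gives a point $z_0$ and an integer $k$ with $\Gamma_\nu(z_0+kv)<\Gamma_\nu(z_0)$. This is a contradiction. ∎

### A.3 Proof of Proposition 2

Use one type and Gumbel shocks. In the first economy, let the goods satisfy Assumption 1 in a closed ball inside the open positive orthant of $\mathbb R^3$. In market 2, change one price by a fixed amount, staying in the ball. Let

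$$u(a,m,n)=a_2-a_1^2-m^2.$$

The second economy has the same prices, and

$$\beta_\ell=(\log\alpha_{\ell1},\ \alpha_{\ell2}-\alpha_{\ell1}^2),\qquad\tilde u(b,m,n)=b_2-n(n-1)e^{b_1}-m^2.$$

The two utilities agree on baskets with zero or one item. They agree on $e_i+e_j$ because

$$(\alpha_{i1}+\alpha_{j1})^2=\alpha_{i1}^2+\alpha_{j1}^2+2e^{\beta_{i1}+\beta_{j1}}.$$

The term $-m^2$ makes both logit denominators finite. So the distributions conditional on $|\mathbf c|\le2$ agree at all positive prices.

The map from $(\alpha,p)$ to $(\beta,p)$ is a diffeomorphism near the ball, and the image of the ball has smooth boundary. So Assumption 1 holds in the second economy as well. For $n=2,3$, neither utility is invariant under a nonzero translation, so Proposition 1 gives Assumption 2. Section A.1 gives Assumption 3. Finally, $\log a_1$ is not affine on the ball, and the goods become dense in it. Together with (6), this gives the separation. ∎

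### A.4 Proof of Theorem 1

The proof uses six lemmas, which are proved in Section A.5. Each concerns a single market.

**Lemma 1.** *Let $y\in\Omega$ and $\theta\in(0,1/2]$. If $C_1$ is large enough, there are weights satisfying (5) such that, for all $h$,*
$$\Big|\sum_\ell\omega_\ell h(x_\ell)-h(y)\Big|\le CL^{-\theta s/d}\|h\|_{(s)}.$$

Say that weights $\omega$ *reproduce* $y$ if $|\sum_\ell\omega_\ell h(x_\ell)-h(y)|\le C\delta\|h\|_{(s)}$ for all $h$. Say that points $(\hat z_a)$ *track* points $(z_a)$ if there are maps $\Theta$ and $\Lambda$ with $\|\Theta\|_{(s)},\|\Lambda\|_{(s)}\le C$ such that, for all $a$,

$$\|\hat z_a-\Theta(z_a)\|\le C\delta,\qquad\|z_a-\Lambda(\hat z_a)\|\le C\delta.$$

**Lemma 2.** *Suppose $(\hat z_a)$ track $(z_a)$.*

*(a) Every array smooth in $(\hat z_a)$ is within $C\delta$ of $(h(z_a))$ for some $h$ with $\|h\|_{(s)}\le C$.*

*(b) If $\|h\|_{(s)}\le c$, then $(h(z_a))$ is within $\delta$ of an array smooth in $(\hat z_a)$.*

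*(c) If $(z_0,\dots,z_L)=(y,x_1,\dots,x_L)$ with $y\in\Omega$, and $L^{-\theta s/d}\le\delta$, then the synthetic weights reproduce $y$.*

**Lemma 3.** *Fix an integer $r\ge0$ and a number $D>0$. Let $Y$ be a random nonnegative array indexed by $\{1,\dots,L\}^r$ whose entries sum to at most $C$. Suppose*
$$\mathbb EY_{i_1\dots i_r}=L^{-r}H(x_{i_1},\dots,x_{i_r}),\qquad\|H\|_{(s)}\le C.$$
*Let $\bar Y$ be the average of $N$ independent copies. For $k\le r$, let $\omega^k$ be fixed weights that reproduce $y_k$ and satisfy (5) with some $\theta\le1/r$. Then with probability at least $1-L^{-D}$,*
$$\Big|L^r\sum_{i_1,\dots,i_r}\omega^1_{i_1}\cdots\omega^r_{i_r}\bar Y_{i_1\dots i_r}-H(y_1,\dots,y_r)\Big|\le C\delta.$$

Given the groups of Step 1, define $\Theta_n:\mathbb R^d\to\mathbb R^J$ for $n=2,3$ by

$$\Theta_n(z)(G)=\frac1L\sum_{k\in G}g_n(z+x_k).$$

Assumption 2 gives $\|\Theta_n\|_{(s)}\le C$.

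**Lemma 4.** *If $J$ is large enough, then with probability at least $1-L^{-2}$,*
$$\|\Theta_n(z)-\Theta_n(z')\|\ge c\|z-z'\|\qquad\text{for }n=2,3\text{ and all }z,z'\in\Omega_{n-1}.$$

**Lemma 5.** *On that event there are maps $\Lambda_n$ with $\|\Lambda_n\|_{(s)}\le C$ and $\Lambda_n(\Theta_n(z))=z$ for all $z\in\Omega_{n-1}$.*

**Lemma 6.** *Suppose $L^{-s/(2d)}\le\delta$, $\|h\|_{(s)}\le C$, and $|\varphi_i+\varphi_j-h(x_i+x_j)|\le C\delta$ for all $i,j$. Then $\varphi$ is within $C\delta$ of the values of an affine function at $x_1,\dots,x_L$.*

*Proof of Theorem 1.* The upper bound on $N$ gives $L^{-s/(2d)}\le\delta$.

**The profiles track the totals.** Fix a market and condition on groups for which Lemmas 4 and 5 hold. Apply Lemma 3 to the second half of the two-item baskets, with $r=1$, weights $e_i$ and

$$Y_a=\sum_{k\in G}1\{\mathbf c=e_a+e_k\}.$$

A union bound over $i$ and $G$ gives $\|\hat z_i-\Theta_2(x_i)\|\le C\delta$ for all $i$. By Lemma 5, $(\hat z_i)$ track $(x_i)$. By Lemma 2(c), $\omega^i$ reproduces $x_i$.

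These weights are independent of the three-item baskets. Apply Lemma 3 to those baskets, with $r=2$ and

$$Y_{ab}=\sum_{k\in G}1\{\mathbf c=e_a+e_b+e_k\}.$$

The entries sum to at most six, and $\mathbb EY_{ab}=L^{-2}\Theta_3(x_a+x_b)(G)$. This is exact even when indices coincide, because (3) covers repeated goods. Hence $\|\hat w_{ij}-\Theta_3(x_i+x_j)\|\le C\delta$ for all $i,j$. By Lemma 5, $(\hat w_{ij})$ track $(x_i+x_j)$.

Taking $D=4$, all of this holds in both markets with probability at least $1-1/L$. The rest of the proof is deterministic.

**The set $\mathcal C$ locates the attributes.** Let $\mathcal A\subseteq\mathbb R^L$ be the space of vectors $(\gamma_0+\gamma'\alpha_\ell)_\ell$. By (6) it has dimension $K+1$. We claim that

$$\{\varphi\in\mathcal A:\|\varphi\|_\infty\le c\}\ \subseteq\ \mathcal C\ \subseteq\ \{\varphi:\|\varphi\|_\infty\le1,\ \operatorname{dist}(\varphi,\mathcal A)\le C\delta\}. \tag{7}$$

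For $\varphi$ in the left-hand set, $\varphi_i+\varphi_j$ is an affine function of $x_i+x_j$ in each market. Its coefficients are small by (6). Lemma 2(b) then gives $\varphi\in\mathcal C$.

Now let $\varphi\in\mathcal C$. Taking $i=j$ gives $2|\varphi_i|\le1+\delta$. By Lemmas 2(a) and 6, there are affine functions $h_1,h_2$ such that

$$|\varphi_\ell-h_t(\alpha_\ell,p^t_\ell)|\le C\delta\qquad\text{for all }\ell\text{ and }t=1,2.$$

Let $b$ be the coefficient on price in $h_2$. Comparing the two markets shows that $bp^2_\ell$ is uniformly within $C\delta$ of an affine function of $(\alpha_\ell,p^1_\ell)$. Assumption 3 gives $|b|\le C\delta$. Dropping the price term from $h_2$ proves (7).

**Step 4 finds a basis.** At any stage $k\le K$, some nonzero vector in $\mathcal A$ vanishes at the $k$ goods $\ell_0,\dots,\ell_{k-1}$. By (7) the maximum is at least $c>\sqrt\delta$. So at least $K$ vectors are recorded.

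Let $\varphi^0$ be the vector of ones. The matrix $(\varphi^k_{\ell_j})_{0\le j,k\le K}$ is triangular. In absolute value its entries are at most one and its diagonal entries are at least $c$. So its inverse is bounded.

Choose $v^k\in\mathcal A$ within $C\delta$ of $\varphi^k$, with $v^0=\varphi^0$. For small $\delta$, the matrix $(v^k_{\ell_j})$ also has a bounded inverse. Thus $v^0,\dots,v^K$ is a basis of $\mathcal A$, and

$$v=\sum_k\gamma_kv^k\quad\Longrightarrow\quad\|\gamma\|\le C\max_{0\le j\le K}|v_{\ell_j}|. \tag{8}$$

Suppose $\varphi\in\mathcal C$ vanishes at $\ell_0,\dots,\ell_K$. By (7) it is within $C\delta$ of some $v\in\mathcal A$, and then (8) gives $\|v\|_\infty\le C\delta$. So $\|\varphi\|_\infty\le C\delta<\sqrt\delta$, and the procedure stops with $\hat K=K$.

Write $v_\ell=(v^1_\ell,\dots,v^K_\ell)$. Applying (8) to each attribute gives $\alpha_\ell=Tv_\ell+\tau$ with $T$ and $\tau$ bounded. Applying (6) to each $v^k$ shows that the inverse change of basis is bounded, so $\|T^{-1}\|\le C$. Since $\|v_\ell-\hat\alpha_\ell\|\le C\delta$, the theorem follows. ∎

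### A.5 Proofs of the lemmas

*Proof of Lemma 1.* Choose points in the open unit ball at which interpolation by polynomials of degree less than $s$ is uniquely solvable. By continuity, there are small disjoint balls around them, inside the unit ball, with the following property. Any choice of one point from each still permits unique interpolation, with Lagrange polynomials bounded by $C$ on the unit ball.

Let $\rho=L^{-\theta/d}$. The point $y$ lies in a ball of radius $\rho$ contained in $\Omega$. Translate and scale the configuration into that ball. By Assumption 1, each small ball then contains at least $cL^{1-\theta}$ goods.

Pick one good uniformly from each small ball. Give it the value at $y$ of its Lagrange polynomial, and give all other goods weight zero. Let $\omega$ be the expectation of this weight vector. Each good is picked with probability at most $CL^{\theta-1}$, so (5) holds.

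The weights are supported within $2\rho$ of $y$, and $\sum_\ell\omega_\ell P(x_\ell)=P(y)$ for every polynomial $P$ of degree less than $s$. Taylor expansion of $h$ at $y$ bounds the error by $C\rho^s\|h\|_{(s)}$. ∎

*Proof of Lemma 2.* For (a), Whitney's theorem gives $y_a=\tilde h(\hat z_a)$ with $\|\tilde h\|_{(s)}\le C$. Take $h=\tilde h\circ\Theta$.

For (b), take $y_a=h(\Lambda(\hat z_a))$. We have $\|h\circ\Lambda\|_{(s)}\le C\|h\|_{(s)}$ and $|y_a-h(z_a)|\le C\delta\|h\|_{(s)}$. Both requirements hold when $\|h\|_{(s)}$ is small enough.

For (c), part (a) shows that the weights of Lemma 1 achieve a value of at most $C\delta$ in Definition 2. The minimizer does at least as well. Part (b) and the bound $\|\omega\|_1\le C_1$ then give the reproduction inequality when $\|h\|_{(s)}=c$. Scaling gives it for all $h$. ∎

*Proof of Lemma 3.* The statistic has mean $\sum\omega^1_{i_1}\cdots\omega^r_{i_r}H(x_{i_1},\dots,x_{i_r})$. Applying reproduction to one argument at a time shows that this is within $C\delta$ of $H(y_1,\dots,y_r)$.

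The statistic is an average of $N$ independent copies of a variable $\xi$. The second bound in (5) gives $|\xi|\le CL^{r\theta}\le CL$. The first gives $\mathbb E|\xi|\le C$. Hence $\mathbb E\xi^2\le CL$. By Bernstein's inequality, the deviation from the mean is at most $C(\delta+\delta^2)$ with the stated probability. ∎

*Proof of Lemma 4.* Until the last line of this proof, constants do not depend on $J$. Put

$$R_{ij}=g_2(x_i+x_j),\qquad\kappa=J^{-1/d}+\sqrt J\,\delta.$$

A two-item basket defines the symmetric matrix $Y_{ij}=1\{\mathbf c=e_i+e_j\}$. It has norm one. Its square is diagonal and indicates the goods in the basket, so $\|\mathbb EY^2\|\le B/L$. Since $\mathbb E\hat R=R$, Bernstein's inequality gives

$$\|\hat R-R\|\le CL\delta$$

with probability at least $1-L^{-2}$. We work on this event.

Divide $[-B,B]^d$ into at most $J$ cubes of diameter at most $CJ^{-1/d}$. Let $R^0_{ij}=g_2(\bar x_i+x_j)$, where $\bar x_i$ is the center of the cube containing $x_i$. Then $R^0$ has at most $J$ distinct rows, and $\|R^0-R\|_F\le CJ^{-1/d}L$.

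Expand the inequality $\|\hat R-\tilde R\|_F^2\le\|\hat R-R^0\|_F^2$. Since $\tilde R-R^0$ has rank at most $2J$,

$$\|\tilde R-R\|_F^2-\|R^0-R\|_F^2\le2\sqrt{2J}\,\|\hat R-R\|\,\big(\|\tilde R-R\|_F+\|R^0-R\|_F\big).$$

Hence $\|\tilde R-R\|_F\le C\kappa L$.

Let $\Pi$ be the orthogonal projection on $\mathbb R^L$ that averages within groups. The optimal $k$-means cost is at most $\|\tilde R-R^0\|_F^2$, so $\|(I-\Pi)\tilde R\|_F\le C\kappa L$. Therefore

$$\|(I-\Pi)R\|_F\le C\kappa L. \tag{9}$$

Now fix $n\in\{2,3\}$ and $z\ne z'$ in $\Omega_{n-1}$, and put

$$\psi(y)=\frac{g_n(z+y)-g_n(z'+y)}{\|z-z'\|}.$$

Since $s\ge2$, this function is bounded by $C$ and is $C$-Lipschitz. By (4), $|\psi|\ge1/(2B)$ on a ball of radius $c$ contained in $\Omega$. Write $\psi$ also for the vector $(\psi(x_\ell))_\ell$. Assumption 1 gives

$$\|\psi\|^2\ge c_0L \tag{10}$$

for a constant $c_0>0$.

Applied with $n=2$, $z=x_i$ and $z'=x_j$, inequality (10) shows that the rows of $R$ satisfy $\|R_i-R_j\|^2\ge c_0L\|x_i-x_j\|^2$. So every $\psi$ of the above form satisfies

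$$|\psi(x_i)-\psi(x_j)|^2\le C\|R_i-R_j\|^2/L.$$

Within a group $G$, the sum of squared deviations from the mean equals the sum of squared differences over ordered pairs, divided by $2|G|$. Thus (9) gives $\|(I-\Pi)\psi\|^2\le C\kappa^2L$.

Choose $J$ large and then $\delta$ small, so that this is at most $c_0L/2$. By (10),

$$\frac{c_0L}2\le\|\Pi\psi\|^2=\sum_G\frac1{|G|}\Big(\sum_{k\in G}\psi(x_k)\Big)^2\le C\sum_G\Big|\sum_{k\in G}\psi(x_k)\Big|,$$

where empty groups are omitted. The last sum equals $L\|\Theta_n(z)-\Theta_n(z')\|_1/\|z-z'\|$. Comparing norms on $\mathbb R^J$ completes the proof. ∎

*Proof of Lemma 5.* Write $\Theta=\Theta_n$ and $U=\Omega_{n-1}$, and let $c$ be the constant in Lemma 4. The set $U$ is a union of balls. So $\|D\Theta(z_0)v\|\ge c\|v\|$ at its interior points, and by continuity at every $z_0\in U$.

Let $Q$ be a left inverse of $D\Theta(z_0)$ with $\|Q\|\le1/c$. The map $Q\Theta$ has derivative $I$ at $z_0$, and its derivative is $C$-Lipschitz. So there is $\rho>0$, independent of $z_0$, such that its derivative is within $1/2$ of $I$ on the ball of radius $2\rho$ about $z_0$. By the inverse function theorem, $Q\Theta$ is injective on that ball, and its image contains the open ball of radius $\rho$ about $Q\Theta(z_0)$. Differentiating the inverse shows that its $(s)$-norm there is at most $C$.

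Define $\Lambda^{z_0}(w)=(Q\Theta)^{-1}(Qw)$ for $\|w-\Theta(z_0)\|<c\rho$. If $z\in U$ and $\Theta(z)$ lies in this ball, Lemma 4 gives $\|z-z_0\|<\rho$. Hence $\Lambda^{z_0}(\Theta(z))=z$.

A bounded number of balls of radius $c\rho/4$, centered in $\Theta(U)$, cover $\Theta(U)$. Take smooth weights with bounded derivatives that sum to one on $\Theta(U)$ and are supported in the concentric balls of radius $c\rho/2$. The weighted sum of the local inverses is the required map. ∎

*Proof of Lemma 6.* Put $\gamma(x)=h(2x)/2$. Taking $i=j$ gives $|\varphi_i-\gamma(x_i)|\le C\delta$. So the function

$$\gamma(x)+\gamma(y)-h(x+y)$$

is $O(\delta)$ whenever $x$ and $y$ are both goods. It has bounded $(s)$-norm. Applying Lemma 1 with $\theta=1/2$, first in $x$ and then in $y$, shows that it is $O(\delta)$ on all of $\Omega\times\Omega$. Hence there is $\sigma\le C\delta$ such that, for points of $\Omega$,

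$$x+y=x'+y'\quad\Longrightarrow\quad|\gamma(x)+\gamma(y)-\gamma(x')-\gamma(y')|\le\sigma. \tag{11}$$

Inscribe a regular simplex in a ball of radius $1/B$ contained in $\Omega$. Subtract an affine function from $\gamma$ so that it vanishes at the vertices. This preserves (11). It remains to show that $|\gamma|\le C\sigma$ on $\Omega$.

Consider a segment in the simplex with $|\gamma|\le m$ at both ends, and let $M<\infty$ be the supremum of $|\gamma|$ on it. If $x$ is on the segment and $a$ is the nearer end, then $2x-a$ is also on the segment. By (11), $2|\gamma(x)|\le m+M+\sigma$. So $M\le m+\sigma$.

Every point of a $k$-dimensional face lies on a segment from a vertex to a $(k-1)$-dimensional face. By induction, $|\gamma|\le d\sigma$ on the simplex.

The simplex contains a ball of radius $\rho\ge c$, with center $x_0$ say. Let $x,x'\in\Omega$ with $\|x-x'\|\le\rho$. Applying (11) to $x+x_0=x'+(x_0+x-x')$ gives

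$$|\gamma(x)-\gamma(x')|\le(2d+1)\sigma.$$

Since $\Omega$ is connected, each of its points is joined to $x_0$ by a finite chain in $\Omega$ with steps of length at most $\rho$. In a chain with the fewest steps, nonconsecutive points are more than $\rho$ apart. As $\Omega$ is bounded, such a chain has at most $C$ points. Thus $|\gamma|\le C\sigma$ on $\Omega$. ∎

### A.6 Proof of Theorem 2

Start from goods satisfying Assumption 1 in a closed unit ball inside the open positive orthant. At least $cL$ of them lie in the concentric ball of radius $1/2$. In market 2, raise the price of one of these by $1/4$. Call this economy $0$.

For each other good $i$ in the smaller ball, form economy $i$ by adding $\sigma=c_1\delta$ to the first attribute of good $i$, where $c_1\le1/4$. By Proposition 1 and Section A.1, all these economies satisfy Assumptions 1–3 with a common $B$.

Fix a market and a basket size. The distribution of a basket in economy $i$ is $P_i(q)=P_0(q)W(q)/\mathbb E_0W$. Here $W=1+O(\sigma)$ on baskets containing $i$, which have probability $O(1/L)$, and $W=1$ otherwise. So

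$$\mathrm{KL}(P_i\|P_0)\le\frac{\operatorname{Var}_0W}{(\mathbb E_0W)^2}\le\frac{C\sigma^2}{L}.$$

For the full sample of $4N$ baskets, the divergence is at most $Cc_1^2\log L$.

Fano's inequality says that if $M$ distributions all have divergence at most $\kappa$ from a common distribution, then any rule for selecting among them errs with probability at least $1-(\kappa+\log2)/\log M$ under one of them. Here $M\ge cL$. For small $c_1$ and large $L$, the error probability is at least $1/2$.

It remains to show that, for small $c_2$, no $\hat\alpha$ has loss below $c_2\sigma$ in two different economies $i$ and $j$. Suppose one does. Let $V\subseteq\mathbb R^L$ be spanned by the vector of ones and the $K$ coordinates of $\hat\alpha$. Then $V$ is within $2c_2$ of each of the following $K+2$ vectors:

- the vector of ones;
- the $K$ attributes in economy $i$;
- $e_j-e_i$, which is the difference between the first attributes in the two economies, divided by $\sigma$.

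Any combination of these vectors with coefficients $\gamma$ has maximum norm at least $c\|\gamma\|$. Indeed, (6) without goods $i$ and $j$ bounds the first $K+1$ coefficients, and entry $j$ then bounds the last. For small $c_2$, the approximating vectors in $V$ are therefore linearly independent. This contradicts $\dim V\le K+1$.

An estimator with loss below $c_2\sigma$ thus selects the true economy, and Fano's bound gives the theorem. ∎

### A.7 Proof of Theorem 3

Condition on the event in Theorem 1. The $2L$ points $(\hat\alpha_\ell,p^1_\ell)$ and $(\hat\alpha_\ell,p^*_\ell)$ then track $x_\ell$ and $x^*_\ell=(\alpha_\ell,p^*_\ell)$. For each of these $2L$ targets, compute synthetic weights on the points $(\hat\alpha_\ell,p^1_\ell)$ with $\theta=1/(2\bar n)$. The bound on $N$ gives $L^{-\theta s/d}\le\delta$. By Lemma 2(c), the weights reproduce the corresponding true points.

Let $\mathbf c$ and $\mathbf c'$ be the baskets of a consumer in the further sample. For $n,n'\le\bar n$, apply Lemma 3 to the arrays

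$$1\{\mathbf c=e_{i_1}+\dots+e_{i_n}\}\quad\text{and}\quad1\{\mathbf c=e_{i_1}+\dots+e_{i_n},\ \mathbf c'=e_{j_1}+\dots+e_{j_{n'}}\}.$$

Their entries sum to at most $(\bar n!)^2$. Assumption 4 supplies the smoothness of their means. There are at most $C(2L)^{2\bar n}$ lists of targets. So with probability at least $1-1/L$ we obtain estimates, each with error at most $C\delta$, of all the quantities

$$\mathbb E\,g_n(z;\eta)\qquad\text{and}\qquad\mathbb E\big[g_n(z;\eta)\,g_{n'}(z';\eta)\big], \tag{12}$$

where $z$ and $z'$ are sums of $n$ and $n'$ points among the $x_\ell$ and $x^*_\ell$. Estimates of the first kind use only one basket per consumer.

*Part 1.* Let $X^*$ have columns $x^*_\ell$. With one type, the logit formula makes $f(q|p^*)$ proportional to $L^{-|q|}g_{|q|}(X^*q;\eta)$. Since $g_n\ge1/B$, each of these numbers is estimated with relative error at most $C\delta$. Normalizing the estimates to sum to one gives the result.

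*Part 2.* Fix $\ell$, and let $X^\ell$ be $X$ with $x_\ell$ replaced by $x^*_\ell$. Write $g(q)=g_{|q|}(Xq;\eta)$ and $g^*(q)=g_{|q|}(X^\ell q;\eta)$. These agree unless $q_\ell>0$. Counting bundles gives, for $j\ne\ell$,

$$\sum_{q:\,q_\ell>0}L^{-|q|}\le\frac CL,\qquad\sum_{q:\,q_j,q_\ell>0}L^{-|q|}\le\frac C{L^2}. \tag{13}$$

Since $\sum_qL^{-|q|}g(q)=1$, type $\eta$ buys $q$ after the price change with probability $L^{-|q|}g^*(q)/(1+S)$, where

$$S=\sum_{\tilde q:\,\tilde q_\ell>0}L^{-|\tilde q|}\big(g^*(\tilde q)-g(\tilde q)\big).$$

By (13), $S=O(1/L)$ uniformly in $\eta$. Expanding $1/(1+S)=1-S+O(L^{-2})$ gives, for every $j$,

$$\Delta_{j\ell}=\sum_{q:\,q_\ell>0}q_jL^{-|q|}\,\mathbb E\big[g^*(q)-g(q)\big]-\sum_qq_jL^{-|q|}\,\mathbb E\big[g^*(q)S\big]+O(L^{-3}).$$

After substituting for $S$, both sums are linear combinations of the quantities (12). Define $\hat\Delta_{j\ell}$ by inserting their estimates and dropping the remainder.

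By (13), the error in the first sum is at most $C\delta/L$ if $j=\ell$, and at most $C\delta/L^2$ otherwise. The error in the second sum is at most $C\delta/L^2$. Adding the remainder $O(L^{-3})$ gives the stated bound. ∎
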